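# Bearings and Intervals: Mixed Turn-to-Bearing Advisories Are as Safe as Any Continuous Controller in Single-Pass Encounters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed advisory tells an aircraft to turn to one bearing while it climbs or descends. It is safe if its horizontal and vertical conflict times are disjoint. We prove a converse for one intruder. If no advisory passes this test, then every maneuver admits a collision, and so does every continuous controller, even one that knows the intruder's future. We assume that the horizontal and vertical uncertainties are convex and independent, and that the encounter is single-pass: its conflict times in each direction form an interval. This covers intruders of any speed whose position and velocity lie in convex sets, with uncertain ownship speed and an unbounded horizon. Under the same assumptions, discontinuous memoryless laws also fail when sampled rapidly with arbitrarily small sensor errors. Two cooperating aircraft can be separated by some pair of maneuvers exactly when opposite bearings and opposite vertical senses separate them. Examples show that the main theorem needs both continuity and the single-pass assumption.

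## 1 Introduction

An aircraft can avoid another by turning, by changing altitude, or by using a turn to gain time for a change of altitude. Kouskoulas et al. [1] study the third option. They bound the earliest and latest times at which two uncertain turn-to-bearing trajectories can meet horizontally, so that a vertical maneuver can keep the aircraft apart between those times. They propose using such tests to build safety controllers and to constrain neural network policies.

A passed test guarantees safety, but it is unclear what a failed test means. An S-turn might succeed where every single turn fails. So might a climb that is later reversed, or a controller that watches the intruder. A safety controller built on the test would then reject encounters that a better policy could resolve.

This paper shows that, for a large class of encounters, no other maneuver and no continuous controller does better. Our main result, Theorem 3, applies to one intruder with convex, independent horizontal and vertical uncertainty, in a single-pass encounter. It reduces the existence of a safe continuous controller to a search over one angle and one sign. The difficulty is that different maneuvers collide at different times, so the intruder need not cover the ownship's reachable set at any one instant. We choose the time and the intruder's behavior as continuous functions on the protected zone, and obtain the collision as a fixed point.

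The method gives five further results:

- For two cooperating aircraft with any speed ranges and turn radii, opposite advisories suffice (Theorem 4).
- For certain non-convex turning waves, the test remains exact. This needs constant speeds, an intruder no faster or more agile than the ownship, no overtaking, and no initial vertical separation (Theorem 5).
- For any vehicle able to hold its velocity, continuous feedback is no better than a fixed maneuver against independent convex position and velocity uncertainty (Theorem 6).
- Under the assumptions of Theorem 3, rapidly sampled memoryless laws with sensor error do no better (Theorem 7).
- If the horizontal motion is known and single-pass, and the intruder is vertically weaker, no causal controller does better (Theorem 8).

Section 2 reviews earlier work. Sections 3 and 4 set up the kinematics and the test. Section 5 treats continuous controllers, Section 6 treats discontinuous ones, and Section 7 gives counterexamples. Unlike the core results of [1], our proofs have not been machine-checked.

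## 2 Literature Review

Formal work on aircraft collision avoidance has mainly certified given maneuvers. Vertical advisories are treated in [2, 3], turns and planar paths in [4, 5], and the timing that joins the two channels in [1]. Our question is whether any maneuver or continuous controller can succeed when all the advisories fail.

Optimal planar avoidance has a long history. Merz solved the game of two identical cars [6], which Mitchell adapted to aircraft [7]. Merz also studied cooperating ships [8]. Maurer, Tarnopolskaya and Fulton [9] analyze straight arcs in optimal maneuvers at unequal speeds, partly numerically. These works assume known speeds and have no vertical channel. Trende and Ögren [10] find the maximal safe set of a Dubins car for a moving half-plane, and use half-planes to build barrier functions. Our test also uses half-planes, and we prove that it loses nothing in single-pass encounters. Lemma 1 below is a standard fact about bounded-curvature paths, and Lemma 2 compares the two quantities used by Cockayne [11].

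The closest precedent for our method is due to Barabanova and Subbotin [12]. They use a fixed point to defeat continuous evasion strategies in linear games, when the pursuer's reachable set absorbs the evader's at one instant. We assume no such instant. Lamport [13] explains why continuous decisions cannot always avoid a collision, and [14, 15] give topological obstructions to continuous feedback. Here the obstruction is matched by an explicit maneuver, which gives a necessary and sufficient condition. The observation that small measurement errors convexify a discontinuous law is due to Hermes [16].

## 3 Reasoning Foundations for Mixed Maneuvers

### 3.1 Non-deterministic Kinematics

The ownship starts at the origin, at altitude zero, with heading $\theta_0$. A *maneuver* is a pair $(\gamma,h)$ of $C^1$ functions on $[0,\infty)$.

- The horizontal path $\gamma(\ell)$ is parameterized by length. Its heading is $(1/r)$-Lipschitz, so $r$ is the minimum turn radius.
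- The altitude $h(t)$ is parameterized by time. Its rate $w=h'$ starts at $w_0$, is $a$-Lipschitz, and stays in $[w_\alpha,w_\beta]$. These limits may be infinite.

A *horizontal scenario* is a pair $p=(d,y)$ of $C^1$ functions. The distance flown by the ownship is $d(t)$, and the intruder's position is $y(t)\in\mathbb R^2$. As in [1], the ground speed is not controlled: $d(0)=0$ and $d'(t)\in[s_\alpha,s_\beta]$, where $s_\alpha>0$. A *vertical scenario* is a $C^1$ function $\zeta(t)$ giving the intruder's altitude.

An *encounter* specifies nonempty sets $P$ and $Q$ of horizontal and vertical scenarios. The two are independent, meaning that every pair in $P\times Q$ may occur. The encounter is *convex* if $P$ and $Q$ are convex sets of functions.

The relative position is
$$x(t)=\gamma(d(t))-y(t),\qquad z(t)=h(t)-\zeta(t).$$
Fix $D,H>0$. A *collision* occurs if, at some $t\ge0$,
$$|x(t)|<D\quad\text{and}\quad |z(t)|<H.$$

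### 3.2 Controllers

A *controller* assigns a maneuver to each scenario in $P\times Q$. It is *safe* if no scenario leads to a collision. We do not require causality, so a controller may use the entire future of the scenario.

A controller is *continuous* if, for convex combinations of any finite list of scenarios, the ownship's position and altitude are jointly continuous in the weights and in time. Fixed maneuvers are continuous controllers. So are Lipschitz feedback laws, including neural networks with Lipschitz activations and clipped outputs (see Section 6.1).

### 3.3 Advisory Path Properties

A *bearing* is a unit vector $n\in S^1$. Let $\theta_n\in[0,\pi]$ be its angle to the initial heading. The path $\gamma_n$ turns to $n$ the shorter way, with radius $r$, and then continues straight. Either direction may be used when $\theta_n=\pi$.

A *sense* is a sign $\sigma=\pm1$. The profile $h_\sigma$ accelerates at $\sigma a$ until it reaches a rate limit, and then holds that rate. The *advisory* $(n,\sigma)$ is the maneuver $(\gamma_n,h_\sigma)$.

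An advisory makes the greatest possible progress in its own direction, at all times at once. Write $u_+=\max(u,0)$ and
$$L(n,\ell)=\int_0^\ell\cos\big((\theta_n-u/r)_+\big)\,du .$$

**Lemma 1 (Directional progress).** *Every maneuver satisfies*
$$\langle n,\gamma(\ell)\rangle\le L(n,\ell),\qquad \sigma h(t)\le\sigma h_\sigma(t),$$
*with equality for the advisory $(n,\sigma)$. The function $L$ is continuous, and is convex in $\ell$. The function $\sigma h_\sigma$ is convex.*

*Proof.* After distance $u$, the angle between the heading and $n$ is at least $(\theta_n-u/r)_+$, with equality on $\gamma_n$. Take cosines and integrate. The integrand is nondecreasing in $u$, which gives convexity. Likewise $\sigma h'\le\sigma h_\sigma'$, and $\sigma h_\sigma'$ is nondecreasing. ∎

## 4 Reasoning about the Timing of Advisories

### 4.1 Directional Conflict Times

Define the horizontal and vertical margins
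$$M(n,t,p)=L(n,d(t))-\langle n,y(t)\rangle-D,$$
$$N(\sigma,t,\zeta)=\sigma h_\sigma(t)-\sigma\zeta(t)-H.$$
For a fixed scenario they are continuous in direction and time. For a fixed direction and time they are convex in the scenario. By Lemma 1, every maneuver satisfies
$$\langle n,x(t)\rangle-D\le M(n,t,p),\qquad \sigma z(t)-H\le N(\sigma,t,\zeta),\tag{1}$$
with equality for the advisory $(n,\sigma)$.

The *directional conflict times* are
$$I(n)=\{t\ge0: M(n,t,p)<0\text{ for some }p\in P\},$$
$$J(\sigma)=\{t\ge0: N(\sigma,t,\zeta)<0\text{ for some }\zeta\in Q\}.$$
The advisory $(n,\sigma)$ *passes the timing test* if
$$I(n)\cap J(\sigma)=\varnothing.\tag{2}$$

**Theorem 1 (Soundness).** *An advisory that passes the timing test is safe in every scenario.*

*Proof.* A collision at time $t$ gives $\langle n,x(t)\rangle<D$ and $\sigma z(t)<H$. Equality in (1) then puts $t$ in both sets. ∎

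The advisory stays safe if flown with a tighter radius, since that can only increase $L$.

### 4.2 Single-Pass Encounters

An encounter is *single-pass* if every $I(n)$ and both sets $J(\sigma)$ are intervals. Empty and unbounded intervals are allowed.

In such an encounter, write $t_e(n)=\inf I(n)$ and $t_l(n)=\sup I(n)$. The intervals are open in $[0,\infty)$, so (2) holds exactly when one of the following does:

- The turn suffices alone: $I(n)=\varnothing$.
- The vertical maneuver suffices alone: $J(\sigma)=\varnothing$.
- The horizontal conflict starts late enough: $t_e(n)\ge\sup J(\sigma)$.
- The horizontal conflict ends early enough: $t_l(n)\le\inf J(\sigma)$.

We next show that common models are single-pass. Suppose the ownship has constant speed $s$. Call an intruder track *outmatched* if it has constant speed $s^i$ and turn radius at least $r^i$, where
$$s^i\le s,\qquad (s^i)^2/r^i\le s^2/r .$$

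**Lemma 2 (Closing stops once).** *For an outmatched track, put $\psi(t)=\arccos(\langle n,y'(t)\rangle/s)$. Then $\partial_tM(n,t,p)<0$ exactly when*
$$\theta_n>\psi(t)+st/r.\tag{3}$$
*These times form a bounded interval $[0,T)$, possibly empty.*

*Proof.* We have
$$\partial_tM=s\cos\big((\theta_n-st/r)_+\big)-s\cos\psi(t),$$
which gives (3) because $\psi\in[0,\pi]$.

Let $k=s^i/s$. The function $u\mapsto\arccos(k\cos u)$ is $k$-Lipschitz, since $1-k^2\cos^2u\ge\sin^2u$. The intruder's heading is $(s^i/r^i)$-Lipschitz in time. Hence $\psi$ is Lipschitz with constant $ks^i/r^i\le s/r$. The right side of (3) is therefore nondecreasing, and it tends to infinity. ∎

**Theorem 2 (Single-pass models).** *Let $X,W\subset\mathbb R^2$ be nonempty, compact and convex. An encounter is convex and single-pass if $P$ is one of H1–H3 and $Q$ is one of V1–V2.*

- **H1.** *All scenarios with $d'\in[s_\alpha,s_\beta]$, $y(0)\in X$ and $y'\in W$.*
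- **H2.** *The ownship's speed is constant, and $y$ is a given outmatched track plus an offset in $X$.*
- **H3.** *The ownship's speed is constant, and $y$ is an offset in $X$ plus any convex combination of the outmatched tracks with given $s^i$, $r^i$, initial position and initial heading.*
- **V1.** *All $\zeta$ with $\zeta(0)$ and $\zeta'$ in given compact intervals.*
- **V2.** *All $\zeta$ with $\zeta(0)$ and $\zeta'(0)$ in given compact intervals, whose rate is $c$-Lipschitz and stays in $[v_\alpha,v_\beta]$. Here $c\le a$ and $[v_\alpha,v_\beta]\subset[w_\alpha,w_\beta]$.*

*Proof.* Each of these sets is convex. Under H1,
$$\inf_pM(n,t,p)=\min_{s_\alpha t\le\ell\le s_\beta t}L(n,\ell)-\max_{y\in X}\langle n,y\rangle-t\max_{v\in W}\langle n,v\rangle-D .$$
The first term minimizes a convex function over the sections of a convex set of pairs $(\ell,t)$. The expression is thus convex in $t$, and is negative on an interval. Under V1, $\inf_\zeta N$ is $\sigma h_\sigma$ plus an affine function, so it too is convex.

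Under H2, an offset maximizing $\langle n,\cdot\rangle$ minimizes $M$ at all times. Under H3, the same offset together with the intruder's turn to bearing $n$ does so, by Lemma 1 applied to the intruder. In both cases Lemma 2 shows that $I(n)$ is an interval.

Under V2, $N$ is minimized at all times by the profile $\zeta_\sigma$ with extreme initial values and extreme acceleration in sense $\sigma$. Once $\sigma h_\sigma'\ge\sigma\zeta_\sigma'$, this inequality persists, because the ownship's acceleration and rate limit are at least the intruder's. So the margin decreases on an initial interval and is nondecreasing afterwards. ∎

Models H1 and V1 place no restriction on the intruder's speed or agility relative to the ownship.

## 5 Quantifying over Controllers

### 5.1 Choosing Times and Scenarios Continuously

Let $K$ be the product of the closed unit disc with $[-1,1]$, a scaled copy of the closed protected zone. Its *side* consists of the points $(n,\xi_v)$ with $|n|=1$. Its *caps* consist of the points $(\xi_h,\sigma)$ with $\sigma=\pm1$.

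To each boundary point we will attach a time and a scenario in which the ownship cannot be clear in that direction. The first tool is Browder's selection lemma [17].

**Lemma 3 (Selection).** *Let $C$ be a compact metric space and $S$ a convex set. For each $\xi\in C$, let $S(\xi)\subset S$ be nonempty and convex. Suppose $\{\xi:u\in S(\xi)\}$ is open for every $u\in S$. Then there are finitely many $u_j\in S$ and continuous convex weights $\rho_j$ such that $\sum_j\rho_j(\xi)u_j\in S(\xi)$ for all $\xi$.*

*Proof.* Finitely many of the open sets $\{\xi:u_j\in S(\xi)\}$ cover $C$. Take a subordinate partition of unity. At each $\xi$, the sum is a convex combination of members of $S(\xi)$. ∎

**Lemma 4 (Choice of time).** *Let $A(n)$ and $B(\sigma)$ be intervals in $[0,\infty)$ with $A(n)\cap B(\sigma)\ne\varnothing$ for all $n,\sigma$. Suppose $\{n:t\in A(n)\}$ is open for each $t$. Then there is a continuous $\tau:K\to[0,\infty)$ with $\tau(n,\xi_v)\in A(n)$ on the side and $\tau(\xi_h,\sigma)\in B(\sigma)$ on the caps.*

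*Proof.* The allowed times at each point form a nonempty interval. On a rim it is $A(n)\cap B(\sigma)$, and in the interior it is $[0,\infty)$. A fixed time is forbidden on a closed subset of the side and possibly on whole caps, hence on a closed set. Apply Lemma 3. ∎

**Lemma 5 (Collision point).** *Let $(F_h,F_v):K\to\mathbb R^2\times\mathbb R$ be continuous. Suppose $\langle n,F_h(n,\xi_v)\rangle<D$ on the side and $\sigma F_v(\xi_h,\sigma)<H$ on the caps. Then $|F_h|<D$ and $|F_v|<H$ at some point of $K$.*

*Proof.* Let $\Pi$ be the nearest-point projection onto $K$. Brouwer's theorem gives a point with
$$\xi=\Pi\big(F_h(\xi)/D,\;F_v(\xi)/H\big).$$
If $|F_h(\xi)|\ge D$, then $\xi_h=F_h(\xi)/|F_h(\xi)|$. So $\xi$ lies on the side and $\langle\xi_h,F_h(\xi)\rangle\ge D$, a contradiction. If $|F_v(\xi)|\ge H$, the same reasoning contradicts the condition on a cap. ∎

### 5.2 Completeness of the Timing Test

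**Theorem 3 (Completeness).** *In a convex single-pass encounter, the following are equivalent.*

1. *Some advisory passes the timing test.*
2. *Some advisory is safe in every scenario.*
3. *Some maneuver is safe in every scenario.*
4. *Some continuous controller is safe.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Suppose that no advisory passes, and fix a continuous controller.

For each $t$, the set $\{n:t\in I(n)\}$ is a union over $p$ of open sets. Lemma 4 therefore applies to $I$ and $J$, and gives a function $\tau$.

At a point $\xi=(n,\xi_v)$ of the side, put
$$P(\xi)=\{p\in P:M(n,\tau(\xi),p)<0\}.$$
Elsewhere put $P(\xi)=P$. These sets are nonempty by the choice of $\tau$, and convex because $M$ is convex in $p$. A fixed $p$ is excluded on a closed subset of the side. Lemma 3 gives a selection $p_\xi\in P(\xi)$. In the same way we obtain $\zeta_\xi\in Q$ with $N(\sigma,\tau(\xi),\zeta_\xi)<0$ on the cap of sense $\sigma$.

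Run the controller in the scenario $(p_\xi,\zeta_\xi)$, and let $F(\xi)$ be the relative position $(x,z)$ at time $\tau(\xi)$. These scenarios are convex combinations of a finite list, with continuous weights. Hence $F$ is continuous.

Inequalities (1) hold whichever maneuver the controller chooses. They give $\langle n,F_h\rangle<D$ on the side and $\sigma F_v<H$ on the caps. By Lemma 5, some scenario $(p_\xi,\zeta_\xi)$ produces a collision at time $\tau(\xi)$. ∎

The controller in this theorem knows the intruder's initial position. So in the models of Theorem 2, a continuous policy can be safe on a box of initial positions only if one advisory is safe on the whole box.

### 5.3 Two Cooperating Aircraft

Now let both aircraft be controlled, each with its own speed range, turn radius and vertical limits. Superscripts $o$ and $i$ distinguish them. A scenario consists of the two distance profiles, an initial horizontal offset $y\in X$, and an initial altitude offset $\zeta$ in a compact interval. All such combinations may occur, and $X$ is compact and convex. Thus
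$$x=\gamma^o(d^o)-\gamma^i(d^i)-y,\qquad z=h^o-h^i-\zeta .$$
A joint controller chooses both maneuvers, and continuity refers to both aircraft.

**Theorem 4 (Opposite advisories).** *If some pair of maneuvers, or some continuous joint controller, is safe in every scenario, then so is a pair of advisories $(n,\sigma)$ and $(-n,-\sigma)$.*

*Proof.* Use the margins
$$M=L^o(n,d^o(t))+L^i(-n,d^i(t))-\langle n,y\rangle-D,$$
$$N=\sigma h^o_\sigma(t)-\sigma h^i_{-\sigma}(t)-\sigma\zeta-H.$$
Lemma 1 gives (1), with equality for the opposite advisories. The margins are continuous, and convex in the scenario. Their infima over scenarios are convex in $t$, as in the proof for H1, so $I(n)$ and $J(\sigma)$ are intervals. The proofs of Theorems 1 and 3 use only these properties. ∎

When speeds and initial positions are known, there is just one scenario. Theorem 4 then describes exactly the states from which the two aircraft can avoid each other at all.

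### 5.4 Turning Waves without a Convex Hull

Model H3 replaces a turning wave by its convex hull. In some encounters this step is unnecessary.

Let both speeds be constant, and let the intruder start from a known position with heading $\phi_0$. Its horizontal scenarios are a family $\Phi$ of real-valued heading histories of outmatched tracks. Assume they lie in a corridor $\phi^-(t)\le\phi(t)\le\phi^+(t)$ with $\phi^\pm(0)=\phi_0$. Assume also that, for each $b\in[-\pi,\pi]$, the family contains
$$\phi_b(t)=\text{the point of }[\phi^-(t),\phi^+(t)]\text{ nearest to }\phi_0+b .$$

The left-turn waves of [1] have this form when radius and speed are known. Their corridor runs from $\phi_0+\min(s^it/r^i,\theta_\alpha)$ to $\phi_0+\min(s^it/r^i,\theta_\beta)$, where $[\theta_\alpha,\theta_\beta]$ is the range of final bearing offsets. The two-sided waves of [1] at known speed also have this form, with the radius uncertain.

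We say there is *no overtaking* if, for all $\phi\in\Phi$ and $t\ge0$,
$$\angle(\phi(t),\theta_0)+st/r\ \ge\ \arccos(s^i/s).\tag{4}$$
Here $\angle$ takes values in $[0,\pi]$. The condition is automatic at equal speeds. In this subsection, a controller need only be jointly continuous in $b$, the weights of the vertical scenario, and time.

**Theorem 5 (Turning intruder).** *For such a family, suppose there is no overtaking, $Q$ is convex, and both sets $J(\sigma)$ are intervals containing $0$. Then a safe continuous controller exists if and only if some advisory passes the timing test.*

*Proof.* Theorem 1 gives one direction. Suppose no advisory passes.

Given $n$ and $\sigma$, choose $t\in J(\sigma)$ and $\phi\in\Phi$ with $M(n,t,\phi)<0$. Let $T$ be as in Lemma 2, and put $t'=\min(t,T)$. Then $t'\in J(\sigma)$ and $M(n,t',\phi)<0$.

At a time when the intruder's heading is opposite to $n$, we have $\psi=\pi-\arccos(s^i/s)$ and $\theta_n=\pi-\angle(\phi,\theta_0)$. Condition (4) then says that (3) fails. So the heading is never opposite to $n$ on $[0,T)$.

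Let $n_0$ be the bearing opposite to $\phi_0$. For $n=n_0$ we get $T=0$, so the initial margin is negative. It is therefore negative on an open arc $U$ around $n_0$, and it does not depend on $\phi$.

For $n\ne n_0$, write the angle of $n$ as $\phi_0+b$ with $|b|<\pi$. By continuity, $|\phi-\phi_0-b|<\pi$ on $[0,T)$. There $\phi_b$ is at least as close to $\phi_0+b$ as $\phi$ is. Hence
$$M(n,t',\phi_b)\le M(n,t',\phi)<0.$$

Modify $b$ inside $U$ to obtain a continuous map $b:S^1\to[-\pi,\pi]$, and put
$$A(n)=\{t\ge0:M(n,t,\phi_{b(n)})<0\}.$$
These sets are intervals by Lemma 2, and $\{n:t\in A(n)\}$ is open for each $t$. Each $A(n)$ meets each $J(\sigma)$: at $0$ if $n\in U$, and at $t'$ otherwise.

Take $\tau$ from Lemma 4. Extend $b$ to $K$ by $|\xi_h|\,b(\xi_h/|\xi_h|)$, with value $0$ on the axis. Select $\zeta_\xi$ as in Theorem 3. By (1), the resulting relative position at time $\tau(\xi)$ satisfies Lemma 5, which gives a collision. ∎

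### 5.5 Other Vehicles and Protected Zones

The equivalence between continuous feedback and fixed maneuvers extends beyond turning kinematics. Let $\mathcal G$ be any set of $C^1$ trajectories $[0,\infty)\to\mathbb R^m$ starting at the origin. We say the vehicle *can hold its velocity* if following a member of $\mathcal G$ up to any time, and then continuing at constant velocity, again gives a member. This allows speed control, and performance limits that couple turning with climbing.

**Theorem 6 (General vehicles).** *Suppose the vehicle can hold its velocity. Let $Z,X,W\subset\mathbb R^m$ be nonempty, bounded and convex, with $Z$ open and $X,W$ closed. Suppose there are $g_{y,v}\in\mathcal G$, with $g'_{y,v}(t)$ continuous in $(y,v,t)$, such that*
$$g_{y,v}(t)-y-tv\notin Z\qquad\text{for all }y\in X,\ v\in W,\ t\ge0 .$$
*Then one $g\in\mathcal G$ satisfies $g(t)-y(t)\notin Z$ for all $t$ and every track with $y(0)\in X$ and $y'\in W$.*

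*Proof.* For $e=(n,y,v,z)$ in the compact set $S^{m-1}\times X\times W\times\overline Z$, put
$$f_e(t)=\langle n,\;g_{y,v}(t)-y-tv-z\rangle .$$
Let $A(e)$ consist of the times $t$ such that $f_e(t)<0$ and either $t=0$ or $f_e'<0$ on $[0,t]$. This set is an interval, and $\{e:t\in A(e)\}$ is open for each $t$. Call $e$ *extreme* if $y,v,z$ maximize $\langle n,\cdot\rangle$ over $X,W,\overline Z$ respectively.

Suppose $A(e)$ is empty for some extreme $e$. Then $f_e\ge0$ up to and including the first time at which $f_e'\ge0$, or forever if there is no such time. Hold the velocity from that time on. The resulting $g$ satisfies $\langle n,g(t)-y-tv-z\rangle\ge0$ for all $t$. Since $e$ is extreme and $Z$ is open, $g$ has the required property.

Otherwise, the closed set $\{e:A(e)=\varnothing\}$ contains no extreme $e$. By compactness, there is $\varepsilon>0$ such that $A(e)\ne\varnothing$ whenever $\langle n,y\rangle$, $\langle n,v\rangle$ and $\langle n,z\rangle$ are each less than $\varepsilon$ below their maxima.

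Lemma 3 gives continuous maps $y,v,z$ from the closed unit ball into $X,W,Z$ that have this property at each boundary point $n$. A second application gives a continuous $\tau\ge0$ on the ball with $\tau(n)\in A(n,y(n),v(n),z(n))$. The continuous field
$$F=g_{y,v}(\tau)-y-\tau v-z$$
satisfies $\langle n,F(n)\rangle<0$ on the sphere. By Brouwer's theorem it vanishes somewhere. At that point $g_{y,v}(\tau)-y-\tau v\in Z$, contrary to the hypothesis. ∎

## 6 Discontinuous Controllers

### 6.1 Memoryless Laws with Sensor Error

Return to the model of Section 3. Let the observation $o(t)$ list the ownship's position, heading, speed, altitude and vertical rate, together with $y,y',\zeta,\zeta'$.

A *memoryless law* is any function $k$ from observation vectors to commands in $[-1/r,1/r]\times[-a,a]$. The commands are curvature and vertical acceleration, and the vertical rate is clipped at its limits. No regularity is assumed, so lookup tables are included. The law is evaluated every $\delta$ time units on an observation with error at most $\varepsilon$, and its output is held until the next sample.

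The clipped rate is the Skorokhod reflection, in $[w_\alpha,w_\beta]$, of the unclipped rate. We use the fact that this reflection is causal and Lipschitz in the supremum norm [18].

**Theorem 7 (Memoryless laws).** *Suppose no advisory passes the timing test in a convex single-pass encounter. For every memoryless law and every $\varepsilon>0$, there is a scenario with the following property. For all sufficiently small $\delta$, some sequence of sensor errors of size at most $\varepsilon$ leads to a collision.*

*Proof.* Take a cubical grid of observations $o_j$ whose cells have diameter less than $\varepsilon$. Let
$$\bar k(o)=\sum_j\rho_j(o)\,k(o_j)$$
be the multilinear interpolant. It takes admissible values, and it is Lipschitz because $k$ is bounded.

Put $S(t)=\operatorname{diag}(d'(t),1)$, and let $U(t)$ be the integral of $S$ times the command. In a given scenario the true observation is a causal function $O[U]$ of $U$. On bounded time intervals this function is Lipschitz in the supremum norm. The unsampled closed loop for $\bar k$ is
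$$U(t)=\int_0^tS(u)\,\bar k\big(O[U](u)\big)\,du.\tag{5}$$
Picard iteration and Gronwall's inequality give a unique solution, which depends continuously on the weights of a convex combination of scenarios. Thus $\bar k$ defines a continuous controller. By Theorem 3 it collides in some scenario, at some time $T$. Fix that scenario.

Now run the sampled law $k$. At a sample time $t_i$ with true observation $o$, consider the vectors
$$\Delta_j=\int_{t_i}^{t_i+\delta}S(u)\big(k(o_j)-\bar k(o)\big)\,du .$$
Their average with weights $\rho_j(o)$ is zero. So some $j$ with $\rho_j(o)>0$ has $\langle E,\Delta_j\rangle\le0$, where $E$ is the sum of the vectors chosen earlier. Let the sensor report this $o_j$, which is within $\varepsilon$ of $o$.

Each step increases $|E|^2$ by at most $O(\delta^2)$, so $|E|=O(\sqrt\delta)$ up to time $T$. The true observations on $[0,T]$ have a modulus of continuity independent of the commands. Hence the sampled trajectory satisfies (5) with an error that tends to zero uniformly as $\delta\to0$. By Gronwall's inequality it converges to the solution of (5). Collision is an open condition, so it also collides when $\delta$ is small. ∎

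### 6.2 Arbitrary Causal Controllers

When the intruder's only freedom is vertical acceleration, we can remove continuity altogether. Call a controller *causal* if scenarios that agree on $[0,t]$ produce ownship trajectories that agree on $[0,t]$. The proof uses the classical pursuit device of copying the evader's control.

**Theorem 8 (Vertically maneuvering intruder).** *Let $P$ be a single scenario for which every $I(n)$ is an interval. Let $Q$ consist of all $\zeta$ with given initial altitude $\zeta_0$ and rate $v_0$, whose rate is $c$-Lipschitz and stays in $[v_\alpha,v_\beta]$. Assume $0<c\le a$ and*
$$[v_\alpha-v_0,\;v_\beta-v_0]\subset\tfrac ca\,[w_\alpha-w_0,\;w_\beta-w_0].\tag{6}$$
*Then a safe causal controller exists if and only if some advisory passes the timing test.*

At constant ownship speed, the assumption on $P$ holds for any constant-velocity intruder and for any outmatched track. Condition (6) says that the intruder reaches its rate limits no later than the ownship does.

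*Proof.* Theorem 1 gives one direction. Suppose no advisory passes, and fix a causal controller.

Let $\Psi(w)$ be the point of $[v_\alpha,v_\beta]$ nearest to $v_0+(c/a)(w-w_0)$. By (6), $\Psi(h_\sigma'(t))$ is the intruder's extreme rate in sense $\sigma$. Hence
$$N_*(\sigma,t):=\inf_\zeta N(\sigma,t,\zeta)=-\sigma\zeta_0-H+\int_0^t\sigma\big(h_\sigma'-\Psi(h_\sigma')\big)\,du .$$
The map $w\mapsto w-\Psi(w)$ is nondecreasing, so $N_*$ is convex in $t$. For each $\delta>0$, the set
$$B(\sigma)=\{t\ge0:N_*(\sigma,t)+c\delta t<0\}$$
is therefore an interval.

By compactness of $S^1$, each $J(\sigma)$ has a finite subset that meets every $I(n)$. Choose $\delta$ so small that $B(\sigma)$ contains this subset for both senses.

Let the intruder fly with rate
$$\zeta'(t)=\Psi\big(w((t-\delta)_+)\big),$$
where $w$ is the ownship's actual rate. Causality defines both trajectories by induction over intervals of length $\delta$, and the resulting $\zeta$ lies in $Q$.

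We have $|\zeta'-\Psi(w)|\le c\delta$ and $\sigma w\le\sigma h_\sigma'$. Monotonicity of $w-\Psi(w)$ gives
$$\sigma z(t)-H\le N_*(\sigma,t)+c\delta t.$$
Thus $\sigma z<H$ on $B(\sigma)$. By (1), $\langle n,x\rangle<D$ on $I(n)$. Take $\tau$ from Lemma 4 for $I$ and $B$. Lemma 5, applied to $(x(\tau),z(\tau))$, gives a collision. ∎

## 7 Limits of Completeness

In both examples the ownship has unit speed, $r=a=D=H=1$ and $w_0=0$.

**Continuity is needed in Theorem 3.** Let $[w_\alpha,w_\beta]=[-1,1]$. The intruder starts at horizontal distance $100$, with velocity in the disc of radius $3$ about zero. It flies level at some altitude in $[-100,100]$. This encounter is of type H1 and V1.

At $t=60$, for every bearing and sense,
$$\inf M\le60+100-180-1<0,\qquad \inf N\le60-100-1<0.$$
So no advisory passes, and no continuous controller is safe.

However, the ownship can climb if the intruder starts at or below its altitude, and descend otherwise. This gives $|z|\ge1$ for $t\ge3/2$. Until then $|x|\ge94$. A single discrete decision is therefore safe.

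**The single-pass assumption is needed.** Let $w_\alpha=w_\beta=0$ and $\zeta=0$. In complex notation, give the intruder the known track
$$y(t)=(t+10+u\sin u)\,e^{i\log(1+t)},\qquad u=\log\big(1+\log(1+t)\big).$$
Since $|y|\ge10$, circling forever is safe.

Under any advisory, the ownship's polar angle tends to a limit $\theta$, and $|\gamma(t)|-t$ tends to a constant. For large $j$, the two polar angles agree modulo $2\pi$ at times $t_j$ with $\log(1+t_j)=2\pi j+\theta+o(1)$.

Along this sequence, $u\sin u$ is unbounded above and below, and its steps have size $O((\log j)/j)$. Every real number is thus a limit point of its values. Hence $\liminf_j|x(t_j)|=0$, and every advisory collides.

## 8 Future Work

Our results concern one intruder. With several, the number of turns and vertical reversals needed remains to be determined. We have also not treated general non-convex waves, such as those of [1] with radius and speed both uncertain.

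Controllers that make discrete decisions and remember them can outperform the timing test. Their exact safe set against an intruder that maneuvers both horizontally and vertically is not settled here.

Theorem 3 uses only elementary calculus, finite partitions of unity and Brouwer's theorem. It is therefore a reasonable target for formalization alongside the library of [1].

## 9 Conclusion

In a convex single-pass encounter, comparing one horizontal interval with one vertical interval is a complete method of collision avoidance among continuous controllers. If the intervals are disjoint for some bearing and sense, that advisory is safe for all time. If they always meet, every continuous controller admits a collision, as does every rapidly sampled memoryless law with sensor error. In these encounters, a safety controller based on the timing test rejects no case that such a policy could guarantee to resolve.
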